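# The efficiency loss of the directional Kaplan–Meier estimator for censored multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bladt (2026) estimates the joint tail of a right-censored $d$-dimensional vector by Kaplan–Meier product limits along rays, and asks whether their variance attains the nonparametric bound. We compare that variance with the information bound for the tail ratio at the chosen threshold, for asymptotically dependent event vectors. Under his regularity conditions, and when the joint censoring index exceeds the marginal ones, the bound is not attained in any dimension $d\ge2$ or any nondegenerate direction $q$. For independent censoring coordinates with smooth tails of common index $\beta$, we determine the size of the loss. If $\prod_jq_j$ stays away from one, the largest efficiency over all event laws has exact order
$$4^{-d}\,d^{(1-\beta)(\lceil1/\beta\rceil-1)}.$$
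If $\beta\ge1$ and $\prod_jq_j\to\infty$, it equals $(1+o(1))4^{-d}$. An explicit estimator, which uses $\beta$ and the independence of the censoring coordinates, achieves this variance reduction at all tail copulas simultaneously. The sample size tends to infinity before the dimension does.

## 1 Introduction

When each of several coverages is capped, few claims are recorded as large in all of them. Inference on simultaneous extremes then rests on a small part of the sample, and it matters whether an estimator extracts all the available information.

Let $X$ be a positive $d$-vector, censored coordinatewise by an independent vector $C$. Bladt (2026) observed that the data along the ray through a direction $q$ form a univariate censored sample. The resulting Kaplan–Meier estimator of the normalized tail copula is asymptotically Gaussian at the rate $r_n$, the square root of the expected number of observed joint exceedances. His Section 6 leaves open whether its variance is the smallest possible. Necir (2026a,b) has since extended the limit theory to unbounded cones and pooled directions to estimate a joint tail index. Neither paper gives a bound over all estimators.

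Away from the tail, the standard explicit estimators of a bivariate survival function are in general inefficient (Gill, van der Laan and Wellner, 1995), and efficient ones are defined implicitly (van der Laan, 1996). Our tools come from related work on incomplete data. Weighting and augmenting complete cases is the method of Robins and Rotnitzky (1992). The gain from known margins was determined by Bickel, Ritov and Wellner (1991), and Berrett (2024) treats general patterns of missing coordinates. For $d$ independent fair bits whose proper margins are known, his Proposition 7 already produces the number $4^{-d}$. Replacing a conjunction by terms of lower order and a small parity term goes back to Linial and Nisan (1990); see Polyanskiy, Suresh and Wu (2017) for conjunctions under random erasures.

We use that replacement as follows. Up to functions of fewer coordinates, the indicator of a joint exceedance equals $\pm2^{-d}$. When the censoring coordinates are independent, functions of fewer coordinates can be estimated faster than $r_n$. The difficulty is that the parity term lives partly below the threshold, on a region whose mass can be an arbitrarily large multiple of the target. Right censoring, on the other hand, makes low coordinates easier to observe. The balance between these two effects determines the power of $d$.

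There are three results. Theorem 1 answers Bladt's question in the negative, and allows dependent censoring coordinates as long as the joint censoring index exceeds the marginal ones. For independent censoring coordinates with smooth tails of a common index, Theorem 2 bounds the efficiency at every tail copula and gives a matching example. In the same setting, Theorem 3 realizes the gain with estimated margins.

Section 2 defines the information bound and the new estimator and lists the assumptions. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2 Setup, estimators, and conditions

We observe $n$ independent copies of $Z^{(j)}=X^{(j)}\wedge C^{(j)}$ and $\delta_j=1\{X^{(j)}\le C^{(j)}\}$, for $j\in[d]=\{1,\dots,d\}$ and $d\ge2$. Vector inequalities are coordinatewise. Let $k\to\infty$ with $k/n\to0$, and let $U_j$ be the tail quantile function of $X^{(j)}$. Standardize by $\psi_n=(\psi_{j,n})_j$, where $\psi_{j,n}=(k/n)/\overline F_{X^{(j)}}$, and put
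$$p_n(q)=\mathbb P(\psi_n(X)>q),\qquad c_n(q)=\mathbb P(\psi_n(C)>q),\qquad r_n^2=np_n(\mathbf 1)c_n(\mathbf 1).$$
The limits of $p_n/p_n(\mathbf 1)$ and $c_n/c_n(\mathbf 1)$ are denoted by $F^\circ$ and $G^\circ$. Under the conditions below they are homogeneous of orders $-1$ and $-\beta^*$. We write $H=F^\circ G^\circ$, fix $T>1$, and take $q\in[1,T]^d$.

### 2.1 The directional variance and the information bound

Let $\mu^X$ and $\mu^C$ be the measures on $(0,\infty)^d$ with survival functions $F^\circ$ and $G^\circ$. Let $\nu$ be the image of $\mu^X\otimes\mu^C$ under the censoring map. For a standardized observation, $W(q)$ is the smallest ratio of a coordinate to $q_j$, and $\Delta(q)$ indicates that an uncensored coordinate attains it. Define
$$\xi_q=\int_0^{W(q)\wedge1}\frac{G^\circ(vq)\{-dF^\circ(vq)\}}{H(vq)^2}-\frac{\Delta(q)1\{W(q)\le1\}}{H(W(q)q)}.\tag{1}$$
Under Assumption 1 below, Corollary S4 of Bladt (2026) shows that the directional estimator $\widehat F_n^\circ$ satisfies
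$$r_n\{\log\widehat F_n^\circ(q)-\log F^\circ(q)\}\leadsto N(0,\sigma^2(q)),\qquad\sigma^2(q)=\nu\{(\xi_q-\xi_{\mathbf 1})^2\}.$$
By the Greenwood formula in his Section 3.1, $\nu(\xi_q^2)$ is the integral in (1) taken over $(0,1]$. Homogeneity makes it equal to $1/\{(1+\beta^*)H(q)\}$, as Necir (2026a) also notes. The triangle inequality then gives
$$\{H(q)^{-1/2}-1\}^2\le(1+\beta^*)\sigma^2(q)\le\{H(q)^{-1/2}+1\}^2.\tag{2}$$

Multiplying $k$ by a constant preserves the assumptions and rescales $r_n$, so variances must be compared at a given threshold. We therefore take the target to be $\vartheta_n(q)=\log\{p_n(q)/p_n(\mathbf 1)\}$, with $\psi_n$ held fixed. This is the quantity at which the directional estimator is centered, and it differs from $\log F^\circ(q)$ by $o(1/r_n)$.

Multiply the law of $X$ by $1+th$, where $h$ is bounded and centered. At $t=0$, the score of one observation is $\mathbb E[h(X)\mid Z,\delta]$. The derivative of $\vartheta_n(q)$ is $\mathbb E[hf_n]$, where
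$$f_n(X)=\frac{1\{\psi_n(X)>q\}}{p_n(q)}-\frac{1\{\psi_n(X)>\mathbf 1\}}{p_n(\mathbf 1)}.$$
The nonparametric information bound (Bickel, Klaassen, Ritov and Wellner, 1993) and the efficiency of the directional estimator are
$$B_n(q)=\sup_h\frac{(\mathbb E[hf_n])^2}{n\,\mathbb E\{\mathbb E[h\mid Z,\delta]^2\}},\qquad\operatorname{eff}(q)=\limsup_{n\to\infty}\frac{r_n^2B_n(q)}{\sigma^2(q)},\tag{3}$$
with $0/0=0$. The bound is the same whether the law of $C$ is known or completely unknown. Indeed, $X$ and $C$ are conditionally independent given $(Z,\delta)$, so their scores are orthogonal.

### 2.2 Construction of the estimator

The construction is designed for independent censoring coordinates with common index $\beta>0$, as in Assumption 2 below. Put
$$\alpha=1/\beta,\qquad\kappa=\lceil\alpha\rceil-1,\qquad\gamma=\kappa(1-\beta),\qquad\ell=\beta\log d,$$
so that $\kappa<\alpha\le\kappa+1$.

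We measure each coordinate on the scale of its censoring hazard. Let $\Lambda_j=-\log\overline F_{C^{(j)}}$, $u_j=U_j(q_jn/k)$, $g_j=e^{-\Lambda_j(u_j)}$ and $g_A=\prod_{j\in A}g_j$. Write $x_j,c_j,z_j$ for the images of $X^{(j)},C^{(j)},Z^{(j)}$ under $\Lambda_j(\cdot)-\Lambda_j(u_j)$. The goal is to estimate $\mathbb P(x>0)$.

Let $N(\cdot)$ count the nonpositive entries of a vector. For integers $\alpha<m\le m'<d$, set
$$w(i)=\frac{(-1)^i}{D}1\{m\le i\le m'\},\qquad D=\sum_{i=m}^{m'}\binom di.$$
Unless stated otherwise, $d$ is large, $m=\lceil d/2-d^{2/3}\rceil$ and $m'=d-m$. Then $D\sim2^d$, by Chebyshev's inequality. Möbius inversion gives
$$1\{x>0\}=w(N(x))+\sum_{\varnothing\ne A\subsetneq[d]}b_A1\{x_A>0\},\qquad b_A=-\sum_{B\subseteq A}(-1)^{|A|-|B|}w(d-|B|).\tag{4}$$
The term $A=[d]$ is absent because $\sum_i\binom di(-1)^iw(i)=1$, and the constant term is absent because $w(d)=0$.

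We estimate $w(N(x))$ by weighting, with a separate treatment for up to $\kappa$ coordinates that lie far below the others. Fix a smooth nondecreasing function $a$ with $a=0$ on $(-\infty,-\ell-1]$, $a=1$ on $[-\ell,\infty)$ and $a'\le2$. For $|J|\le\kappa$, let $\tau_J(z)$ be the $(\kappa+1-|J|)$th smallest entry of $z_{J^c}$. Define
$$w_J(z)=w\bigl(|J|+N(z_{J^c})\bigr)\prod_{j\notin J}a(z_j-\tau_J(z)),$$
$$\omega_j=e^{z_j\wedge0}1\{\delta_j=1\text{ or }z_j>0\},\qquad\chi_j(t)=(1-\delta_j)e^{z_j}a'(z_j-t).$$
The contribution of one observation is
$$\Phi_q=\sum_{\varnothing\ne A\subsetneq[d]}b_A\frac{1\{z_A>0\}}{g_A}+\sum_{|J|\le\kappa}w_J(z)\prod_{j\notin J}\frac{\omega_j}{g_j}\prod_{j\in J}\Bigl\{1-a(\log g_j-\tau_J(z))-\frac{\chi_j(\tau_J(z))}{g_j}\Bigr\}.\tag{5}$$

For $\beta\ge1$, a correction with mean zero gives the exact constant. Let $\varepsilon=(\log d)/(3d)$, and let $z_{(m)}$ be the $m$th smallest entry of $z$. Let $\mathcal B$ be the event that all censored entries exceed $z_{(m)}$, and let $N'$ count the uncensored nonpositive entries. Finally, let $\overline w(z)$ be the expectation of $w$ at a sum of independent Bernoulli variables, one for each $z_j\le0$, with success probabilities $e^{-(z_j-z_{(m)})_+}$. When $\beta\ge1$, we add to $\Phi_q$ the term
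$$\frac{1\{-\varepsilon\le z_{(m)}\le0\}}{g_{[d]}}\Bigl\{w(N')1_{\mathcal B}\prod_je^{z_j\wedge z_{(m)}}-\overline w(z)\prod_j\omega_j\Bigr\}.\tag{6}$$

To compute $\Phi_q$ from data, replace $\overline F_{C^{(j)}}$ by its marginal Kaplan–Meier estimator. Replace $u_j$ by the corresponding quantile of the marginal Kaplan–Meier estimator of $\overline F_{X^{(j)}}$. Let $\check p_n(q)$ be the sample mean of the resulting values, and put
$$\check F_n^\circ(q)=\check p_n(q)/\check p_n(\mathbf 1).$$
If this ratio is undefined or not positive, we set it to one.

### 2.3 Regularity conditions

The first assumption collects the hypotheses of Bladt's Corollary S4, in the case where estimating the margins does not affect the limit.

**Assumption 1** (Tails and risk set).

1.1. All $2d$ margins are continuous, and each $F_{X^{(j)}}$ is strictly increasing between zero and its upper endpoint.

1.2. The functions $R_y(v)=y\,\mathbb P(\overline F_{X^{(j)}}(X^{(j)})\le v_j/y\ \forall j)$ converge as $y\to\infty$ to some $R$ with $R(\mathbf 1)>0$, and $r_n(R_{n/k}-R)\to0$. Both limits are locally uniform on $(0,\infty)^d$.

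1.3. Each $G_j=\overline F_{C^{(j)}}\circ U_j$ is regularly varying with index $-\beta_j\le0$. With $\Gamma(y;v)=\mathbb P(\overline F_{X^{(j)}}(C^{(j)})\le v_j/y\ \forall j)$, the function $\Gamma(\cdot\,;\mathbf 1)$ is regularly varying with index $-\beta^*$, where $\max_j\beta_j<\beta^*<\infty$. The ratio $\Gamma(y;v)/\Gamma(y;\mathbf 1)$ converges locally uniformly to a positive continuous function that vanishes as any one $v_j\to0$.

1.4. We have $kc_n(\mathbf 1)/\log^2(n/k)\to\infty$.

1.5. For some $\rho>0$ and all $v\in[1/(16T),4]^d$, the map $u\mapsto u^{-\rho}\,\mathbb P(\overline F_{X^{(j)}}(Z^{(j)})<v_ju\ \forall j)$ is nonincreasing.

**Assumption 2** (Independent censoring coordinates). The coordinates of $C$ are independent. Each $G_j$ is differentiable for large $y$, and $-yG_j'(y)/G_j(y)\to\beta\in(0,\infty)$.

*Remark 1.* Assumption 2 covers the Burr and Pareto designs in Section 4 of Bladt (2026). It gives $\beta^*=d\beta$ and $G^\circ(q)=\prod_jq_j^{-\beta}$. The limiting proportion of censored marginal extremes is $\beta/(1+\beta)$.

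## 3 Main results

### 3.1 The efficiency of the directional estimator

**Theorem 1.** *Suppose that Assumption 1 holds and $H(q)<1$. Then $\operatorname{eff}(q)<1$.*

The nondegeneracy condition $H(q)<1$ holds whenever $q>\mathbf 1$. Under Assumption 2 it holds for every $q\ne\mathbf 1$, and we then put
$$\varrho(q)=\frac{1+\prod_jq_j^{-\beta/2}}{1-\prod_jq_j^{-\beta/2}}.$$
By a *model* we mean a law of $(X,C)$ together with a sequence $k$.

**Theorem 2.** *Fix $\beta>0$ and let $\gamma=(1-\beta)(\lceil1/\beta\rceil-1)$. There are an integer $d_0$ and sequences $K_d^\pm$, depending only on $\beta$, with $\inf_dK_d^->0$ and $\sup_dK_d^+<\infty$, such that the following hold for $d\ge d_0$ and $q\in[1,T]^d\setminus\{\mathbf 1\}$.*

*(i) Every model satisfying Assumptions 1 and 2 has*
$$\operatorname{eff}(q)\le K_d^+\,\varrho(q)^2\,d^\gamma4^{-d}.$$

*(ii) Some model satisfying Assumptions 1 and 2 has*
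$$\liminf_{n\to\infty}\frac{r_n^2B_n(q)}{\sigma^2(q)}\ge K_d^-\,\varrho(q)^{-1}\,d^\gamma4^{-d}.$$

*If $\beta\ge1$, then $\gamma=0$ and $K_d^\pm\to1$ as $d\to\infty$.*

**Corollary 1.** *Let $q$ depend on $d$, and take suprema over the models satisfying Assumptions 1 and 2 with a fixed $\beta$. If $\liminf_d\prod_jq_j>1$, then $\sup\operatorname{eff}(q)\asymp d^\gamma4^{-d}$. If $\prod_jq_j\to\infty$ and $\beta\ge1$, then $\sup\operatorname{eff}(q)\sim4^{-d}$.*

*Remark 2.* The exponent $\gamma$ vanishes when at least half of the marginal extremes are censored, and it jumps at the proportions $1/3,1/4,1/5,\dots$. For example, it equals $4/3$ at $25\%$ censoring and tends to $2$ as the proportion increases to $25\%$.

*Remark 3.* Part (ii) also bounds the local minimax risk of arbitrary estimators; see (S10). This remains so if the censoring law and all $(d-1)$-dimensional margins of $X$ are known.

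### 3.2 Attaining the improvement

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $d\ge d_0$ and $q\ne\mathbf 1$. Then $r_n\{\log\check F_n^\circ(q)-\vartheta_n(q)\}$ is tight, and each of its subsequential weak limits is centered normal with variance at most*
$$K_d^+\,\varrho(q)^2\,d^\gamma4^{-d}\,\sigma^2(q).$$
*The same holds with $\log F^\circ(q)$ in place of $\vartheta_n(q)$.*

*Remark 4.* With the true margins, $\Phi_q$ is exactly unbiased for $p_n(q)$ for all large $n$. The gain therefore does not come from extrapolating from a lower threshold.

*Remark 5.* The proofs also give bounds in small dimensions. For $\beta\ge1$ and any admissible $m,m'$, the estimator of $\log p_n(\mathbf 1)$ based on (5) alone has asymptotic variance at most $1/\{D^2(m\beta-1)\}$. For $d=5$, $\beta=1$, $m=2$ and $m'=4$, this is $1/625$. The directional variance is $1/6$.

## 4 Discussion and outlook

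In Bladt's dimension experiment with light censoring, the directional error is stable in $d$ once the joint count is fixed. Theorem 2 shows that the attainable asymptotic error on this scale decreases exponentially in $d$. The two findings are compatible. Our gain relies on the lower-order terms being negligible, and hence on $(k/n)^\beta$ being small, whereas that quantity exceeds $0.8$ in the experiment. We make no claim about finite samples.

Two questions remain.

*Constants for $\beta<1$.* Our bounds match in order, but we have not identified the leading constant.

*Dependent censoring coordinates.* Theorem 1 does not quantify the loss, and it does not cover the case $\beta^*=\max_j\beta_j$.

# Supplementary Material

## S1 Proofs of the main results

### S1.1 Preliminaries

Constants implied by $\lesssim$ may depend on $d$, $q$ and the model, but not on $n$ or on the observation. Let $\Psi$ be a function of $(Z,\delta)$ with $\mathbb E[\Psi\mid X]=f_n(X)$. Then $\mathbb E[hf_n]=\mathbb E\{\Psi\,\mathbb E[h\mid Z,\delta]\}$, so the Cauchy–Schwarz inequality gives
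$$r_n^2B_n(q)\le\|\Psi\|_n^2:=\frac{r_n^2}{n}\mathbb E\Psi^2.\tag{S1}$$

For the rest of this subsection, both assumptions hold and $n$ is large. The $c_j$ are independent, with densities $g_je^{-c}$ on $(\log g_j,\infty)$. Almost surely, $x_j\ge\log g_j$, $z=x\wedge c$ and $\delta_j=1\{x_j\le c_j\}$.

By Assumption 2, $x_j$ is a nondecreasing function of $\log\{\psi_{j,n}(X^{(j)})/q_j\}$. This function vanishes at zero, and its derivative tends to $\beta$ locally uniformly. Hence $\mathbb P(x>0)=p_n(q)\asymp k/n$ and $g_{[d]}=c_n(q)$. Moreover, for intervals $I\subset[-1,1]$,
$$\mathbb P(x_j>-1)\lesssim k/n,\qquad\mathbb P(x_j\in I)\lesssim|I|\,k/n.\tag{S2}$$

The first lemma reduces a bound over all tail copulas to a bound along single rays.

**Lemma S1.** *Let $s\ge0$ be bounded and continuous off finitely many hyperplanes $\{x_j=\mathrm{const}\}$. Suppose that $s(x)\lesssim e^{\min x}1\{\max x>-1\}$. Then*
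$$\limsup_n\frac{\mathbb Es(x)}{p_n(q)}\le\sup_{\theta:\,\min\theta=0}\int_{\mathbb R}s(\theta+r\mathbf 1)\,\alpha e^{-\alpha r}\,dr.$$

*Proof.* On each set $[-L,\infty)^d$, the law of $x$ divided by $p_n(q)$ converges weakly to the measure $\mu$ with
$$\mu\{x>t\}=F^\circ\bigl((q_je^{\alpha t_j})_j\bigr)/F^\circ(q).$$
This measure satisfies $\mu(\cdot+r\mathbf 1)=e^{-\alpha r}\mu$ and $\mu\{x>0\}=1$. In the coordinates $r=\min x$ and $\theta=x-r\mathbf 1$, it is therefore the product of $\alpha e^{-\alpha r}dr$ and a probability measure. In particular, the exceptional hyperplanes are $\mu$-null. By (S2), the region $\{\min x<-L\}$ contributes $O(e^{-L})$, uniformly in $n$. Let $n\to\infty$ and then $L\to\infty$. ∎

**Lemma S2.** *We have $\mathbb E[\Phi_q\mid X]=1\{x>0\}$. Moreover, $\Phi_q=\sum_{A\ne\varnothing}\phi_A/g_A$, where*
$$|\phi_A|\lesssim1\{\max z_A>-1/2\}\prod_{j\in A}e^{z_j\wedge0}.\tag{S3}$$

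*Proof.* We first show that
$$w(N(x))=\sum_{|J|\le\kappa}w_J(x)\prod_{j\in J}\{1-a(x_j-\tau_J(x))\}.\tag{S4}$$
With $\tau=\tau_\varnothing(x)$, expand
$$1=\sum_{J\subseteq[d]}\prod_{j\in J}\{1-a(x_j-\tau)\}\prod_{j\notin J}a(x_j-\tau).$$
A nonzero term has $x_j<\tau$ for all $j\in J$, which forces $|J|\le\kappa$ and $\tau_J=\tau$. Conversely, a nonzero term of (S4) has $x_j<\tau_J$ for all $j\in J$, which again forces $\tau_J=\tau$. For such a set $J$, the numbers $N(x)$ and $|J|+N(x_{J^c})$ are equal if $\tau\le0$. If $\tau>0$, both are at most $\kappa<m$. In either case $w$ takes the same value at both, and (S4) follows.

Integrating over $c_j$ gives
$$\mathbb E[\omega_j\mid X]=g_j,\qquad\mathbb E[\chi_j(t)\mid X]=g_j\{a(x_j-t)-a(\log g_j-t)\}.$$
When $\omega_j>0$, either $z_j=x_j\le0$ or both $z_j$ and $x_j$ are positive. If this holds for all $j\notin J$, then $w_J(z)=w_J(x)$. If the common value is nonzero, then also $\tau_J(z)=\tau_J(x)\le0$. By independence of the $c_j$, the second sum in (5) thus has conditional mean (S4). By (4), the whole of (5) has conditional mean $1\{x>0\}$.

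For (6), note that $\mathcal B$ is almost surely the event $\{c_j>x_j\wedge x_{(m)}\ \forall j\}$. On it, $z_{(m)}=x_{(m)}$ and $z_j\wedge z_{(m)}=x_j\wedge x_{(m)}$. Both parts of (6) therefore vanish unless $-\varepsilon\le x_{(m)}\le0$. In that case
$$\mathbb P(\mathcal B\mid X)=g_{[d]}/\Omega(x),\qquad\Omega(x)=\prod_je^{x_j\wedge x_{(m)}}.$$
Lack of memory gives $\mathbb E[w(N')\mid X,\mathcal B]=\overline w(x)$. Hence (6) has conditional mean zero.

Finally, multiply out the braces in (5) and collect the terms with denominator $g_A$, assigning (6) to $A=[d]$. If $w_J(z)\ne0$, then $\max z_{J^c}>0$, because $m'<d$. Also $|\chi_j(t)|\le2e^{z_j\wedge0}$ for $t\le0$, and $\varepsilon<1/2$. This proves (S3). ∎

### S1.2 Proof of Theorem 1

*Plan.* The directional influence function is an admissible $\Psi$ in (S1). We find a statistic of conditional mean zero that is correlated with it.

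*Step 1: the influence function.* Define $\xi_{q,n}$ by (1), with $F^\circ$, $G^\circ$ and $H$ replaced by $p_n/p_n(\mathbf 1)$, $c_n/c_n(\mathbf 1)$ and their product $H_n$. Put $Y=\psi_n(X)$, $V=\psi_n(C)$, $Y^*=\min_jY_j/q_j$ and $S(v)=p_n(vq)$. Integrating over $C$ gives
$$\frac n{r_n^2}\mathbb E[\xi_{q,n}\mid X]=\int_0^{Y^*\wedge1}\frac{-dS}{S^2}-\frac{1\{Y^*\le1\}}{S(Y^*)}=\frac{1\{Y^*>1\}}{p_n(q)}-1.$$
Thus $\Xi_n=(n/r_n^2)(\xi_{q,n}-\xi_{\mathbf 1,n})$ has conditional mean $f_n$.

Let $\nu_n$ be $n/r_n^2$ times the law of a standardized observation. On $\{W(\mathbf 1)\ge\lambda\}$, the measures $\nu_n$ converge weakly to $\nu$, and the discontinuities of $\xi_q$ are $\nu$-null (Bladt, 2026, Step 2 of the proof of Theorem 2). Each term in (1) is nonnegative and at most $1/H((W(q)\wedge1)q)$, and likewise for finite $n$. Hence
$$|\xi_{q,n}|\le\frac1{H_n((W(q)\wedge1)q)},\qquad\nu_n\bigl(\xi_{q,n}^2;\,W(q)<\lambda\bigr)\le\frac1{H_n(\lambda q)}\quad(\lambda<1).\tag{S5}$$
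The part of the integral in (1) over $(0,\lambda]$ is also at most $1/H_n(\lambda q)$, and this bound converges to $\lambda^{1+\beta^*}/H(q)$. It follows that $\xi_{q,n}\to\xi_q$ uniformly and that $\|\Xi_n\|_n^2\to\sigma^2(q)$.

*Step 2: a control variate.* For $t>\max_jq_j$, define
$$\Upsilon_n'=\frac{1\{Y_1>t,\ V\ge Y\wedge t\mathbf 1\}}{p_n(\mathbf 1)\,c_n(Y\wedge t\mathbf 1)},\qquad\Upsilon_n''=\frac{1\{Y_1>t,\ V_1\ge t\}}{p_n(\mathbf 1)\,G_1(tn/k)}.$$
Both are almost surely functions of $(Z,\delta)$, and they have the same conditional mean given $X$. We have $\|\Upsilon_n'\|_n^2\lesssim c_n(\mathbf 1)/c_n(t\mathbf 1)=O(1)$. Since $\beta^*>\beta_1$, we also have $\|\Upsilon_n''\|_n^2\lesssim c_n(\mathbf 1)/G_1(tn/k)\to0$.

*Step 3: the covariance.* On $\{V\ge Y\wedge t\mathbf 1\}$, the difference $\xi_{q,n}-\xi_{\mathbf 1,n}$ equals its value $\zeta_n(Y)$ at an uncensored observation $Y$. The functions $\zeta_n$ converge uniformly to a bounded function $\zeta$. By (S5), they are small when $\min Y$ is small. Since $\mathbb P(Y_1>t)\lesssim p_n(\mathbf 1)$, we obtain
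$$\frac{r_n^2}n\mathbb E[\Xi_n\Upsilon_n']=\frac{\mathbb E[\zeta_n(Y);\,Y_1>t]}{p_n(\mathbf 1)}\longrightarrow\int_{y_1>t}\zeta\,d\mu^X=\frac1t\int_{y_1>1}\zeta(ty)\,\mu^X(dy).$$
On $\{y>q\}$, the function $\zeta$ equals $\{H(q)^{-1}-1\}/(1+\beta^*)>0$. Also $1\le\mu^X\{y_1>1\}\le1/R(\mathbf 1)$. By dominated convergence, the last integral is positive for some large $t$, which we now fix. For sufficiently small $b>0$,
$$\limsup_n\|\Xi_n-b(\Upsilon_n'-\Upsilon_n'')\|_n^2<\sigma^2(q),$$
and (S1) completes the proof. ∎

### S1.3 Proof of Theorem 2(i)

*Plan.* We find $v_d$, depending only on $d$ and $\beta$, such that for every $q\in[1,T]^d$,
$$\limsup_n\|\Phi_q/p_n(q)\|_n^2\le v_d/H(q).\tag{S6}$$
Step 1 discards the lower-order terms. Step 2 bounds the leading term of (5), and Step 3 takes (6) into account.

*Step 1: lower-order terms.* Since $\mathbb Ee^{2(c_j\wedge0)}\le2g_j$, the bounds (S2) and (S3) give $\mathbb E\phi_A^2\lesssim g_Ak/n$. Therefore
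$$\bigl\|\phi_A/\{g_Ap_n(q)\}\bigr\|_n^2\lesssim g_{[d]}/g_A\longrightarrow0,\qquad A\ne[d].\tag{S7}$$
To prove (S6), it is now enough to find $s$ as in Lemma S1 such that $\mathbb E[\phi_{[d]}^2\mid X]\le g_{[d]}s(x)$ and all ray integrals of $s$ are at most $v_d$.

*Step 2: the leading term of (5).* This term is
$$\phi_{[d]}=\sum_{|J|\le\kappa}(-1)^{|J|}w_J(z)\prod_{j\notin J}\omega_j\prod_{j\in J}\chi_j(\tau_J(z)).$$
The summand indexed by $J$ vanishes unless $J=\{j:\delta_j=0,\ z_j\le0\}$, so the square has no cross terms. We have
$$\mathbb E[\omega_j^2\mid X]=g_je^{x_j\wedge0},\qquad\mathbb E[\chi_j(t)^2\mid X]\le2g_je^{t-\ell}a(x_j-t).$$
We may therefore take $s=\sum_Js_J$, where
$$s_J(x)=2^{|J|}w_J(x)^2\prod_{j\notin J}e^{x_j\wedge0}\prod_{j\in J}e^{\tau_J-\ell}a(x_j-\tau_J).$$
Lemma S1 applies, because $e^{t-\ell}a(x_j-t)\le e^{1+(x_j\wedge0)}$ for $t\le0$.

Fix a ray $x=\theta+r\mathbf 1$ and a set $J$ with $|J|=i$. Let $-y$ be the $(m-i)$th smallest entry of $x_{J^c}$, and put
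$$t=-y-\tau_J,\qquad t_1=\tau_J-\min x,\qquad t_2=\tau_J-\min x_{J^c}.$$
These three numbers are nonnegative and constant along the ray, and $r=-y-t-t_1$. The term $s_J$ vanishes unless $y\ge0$ and $t_1\le\ell+1$. In that case,
$$\sum_{j\notin J}(x_j\wedge0)\le-(m-i)y-(\kappa+1-i)t-t_2,\qquad\prod_{j\in J}e^{\tau_J-\ell}=e^{-i(y+t)}d^{-i\beta}.$$
Since $\kappa+1\ge\alpha$, integration over $y\ge0$ yields
$$\int s_J(\theta+r\mathbf 1)\,\alpha e^{-\alpha r}dr\le\frac{2^\kappa}{D^2(m\beta-1)}\;d^{-i\beta}e^{\alpha t_1-t_2}1\{t_1\le\ell+1\}.$$

Fix an index $j^*$ with $\theta_{j^*}=0$. We sum the expression following the fraction over the sets $J$ of size $i$, in three cases.

- At most $d^{i-1}$ sets contain $j^*$. Each has $e^{\alpha t_1}\le e^\alpha d$, so together they give at most $e^\alpha d^{i(1-\beta)}$.
- If $j^*\notin J$ and $i<\kappa$, then $t_1=t_2$ and $e^{(\alpha-1)t_1}\le e^\alpha d^{1-\beta}$. These sets give at most $e^\alpha d^{(i+1)(1-\beta)}$.
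- If $j^*\notin J$ and $i=\kappa$, then $t_1=t_2=0$. These sets give at most $d^\gamma$.

The first two cases occur only when $\beta<1$, and their exponents are then at most $\gamma$. Thus (S6) holds for the statistic (5), with any admissible $m,m'$, and
$$v_d=\frac{2^\kappa(1+2\kappa e^\alpha)\,d^\gamma}{D^2(m\beta-1)}.$$
For our default choice of $m$ and $m'$, this is $O(d^{\gamma-1}4^{-d})$.

*Step 3: the exact constant for $\beta\ge1$.* Now $\kappa=0$ and (6) is included. Put $y=-x_{(m)}$ and $t=x_{(m)}-\min x$. If $y<0$, then $\phi_{[d]}=0$. If $y>\varepsilon$, the correction vanishes and
$$\mathbb E[\phi_{[d]}^2\mid X]\le g_{[d]}D^{-2}e^{-my-t}1\{\max x>0\}.$$
If $0\le y\le\varepsilon$, then
$$\phi_{[d]}=\Omega(x)w(N')1_{\mathcal B}+\{w(N(x))-\overline w(x)\}\prod_j\omega_j.$$

In this last case, $w(N')=w(N(x))$ whenever the smallest $N(x)\wedge(m'+1)$ entries of $x$ are all uncensored. Given $\mathcal B$, the first $m$ of them are uncensored, and each of the others is censored with probability at most $\varepsilon$. Hence
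$$|w(N(x))-\overline w(x)|\le2(m'+1-m)\varepsilon/D.$$
Furthermore, $\Omega(x)\le e^{-dy-t}$ and $\prod_je^{x_j\wedge0}\le e^{d\varepsilon}\Omega(x)$. By Minkowski's inequality,
$$\mathbb E[\phi_{[d]}^2\mid X]\le g_{[d]}D^{-2}(1+\eta_d)^2e^{-dy-t},$$
where $\eta_d=2(m'+1-m)\varepsilon e^{d\varepsilon/2}=O(d^{-1/6}\log d)$.

The bounds in the three ranges of $y$ define a function $s$ to which Lemma S1 applies. Since $r=-y-t$ and $\alpha\le1$, (S6) holds with
$$v_d=\frac\alpha{D^2}\Bigl\{\frac{(1+\eta_d)^2}{d-\alpha}+\frac{e^{-(m-\alpha)\varepsilon}}{m-\alpha}\Bigr\}\sim\frac{4^{-d}}{d\beta}.$$

*Conclusion.* By Lemma S2, the function $\Psi=\Phi_q/p_n(q)-\Phi_{\mathbf 1}/p_n(\mathbf 1)$ is admissible in (S1). By (S6), (2) and $H\le G^\circ$,
$$\limsup_n\|\Psi\|_n^2\le v_d\{H(q)^{-1/2}+1\}^2\le(1+d\beta)v_d\,\varrho(q)^2\sigma^2(q).\tag{S8}$$
Take $K_d^+=(1+d\beta)v_d4^dd^{-\gamma}$. ∎

### S1.4 Proof of Theorem 2(ii)

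*Plan.* We place the coordinates on either side of the threshold by fair coin tosses and perturb their parity. When $\kappa\ge1$, additional mass far below the threshold lets us average over the parities of all sets of $d-\kappa$ coordinates. These parities are orthogonal, so the average carries less information.

*Step 1: two measures.* Write $\mathsf e_t$ for the unit mass at $t$, and put $\upsilon=(\mathsf e_1+\mathsf e_0)/2$ and $\varsigma=(\mathsf e_1-\mathsf e_0)/2$. If $\kappa=0$, let $\Pi=\upsilon^{\otimes d}$ and $\Sigma=\varsigma^{\otimes d}$.

If $\kappa\ge1$, put $\alpha'=(\kappa+\alpha)/2$ and take $L>\ell$, to be chosen later. Let $\lambda$ be the measure with density $\alpha'e^{-\alpha'(t+\ell)}$ on $(-L,-\ell)$. With superscripts indicating coordinates, define
$$\Pi=\upsilon^{\otimes[d]}+\sum_j\lambda^{\{j\}}\otimes\upsilon^{\otimes[d]\setminus\{j\}}+2^{-d}e^{\alpha L}\sum_{1\le|S|\le\kappa}\mathsf e_{-L}^{\otimes S}\otimes\upsilon^{\otimes S^c},$$
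$$\Sigma=\binom d\kappa^{-1}\sum_{|J|=\kappa}(\upsilon-\mathsf e_{-L})^{\otimes J}\otimes\varsigma^{\otimes J^c}.$$

In both cases $\Sigma$ is carried by finitely many atoms of $\Pi$, so $d\Sigma/d\Pi$ is bounded. Every tensor factor of $\Sigma$ has total mass zero, so all proper margins of $\Sigma$ vanish. Using $e^{\alpha\ell}=d$, we find
$$M:=\int e^{\alpha\min\theta}\,\Pi(d\theta)\le1+2^{-d}e^\alpha+1\{\kappa\ge1\}\Bigl(\frac{\alpha'}{\alpha-\alpha'}+1\Bigr).$$

*Step 2: the model.* Let $P$ be standard Pareto. Let $\theta$ be independent of $P$, with law proportional to $\Pi$, and fix $x_0>e^\alpha\max_jq_j$. The law of $X$ is an equal mixture of $d+1$ components.

- In component $0$, we set $X^{(j)}=q_jPe^{\alpha\theta_j}$ for all $j$.
- In component $j\ge1$, we set $X^{(j)}=(x_0-q_j\mathbb Ee^{\alpha\theta_j})P$. The other coordinates are independent and uniform on $(0,x_0)$.

All margins are continuous and strictly increasing, with survival function $x_0/\{(d+1)t\}$ for $t\ge x_0$. On every compact set, $R_y=R$ for large $y$, and $R(\mathbf 1)>0$. Let the $C^{(j)}$ be independent with survival functions $\overline F_{X^{(j)}}^{\,\beta}$. Then $G_j(y)=y^{-\beta}$, and we can choose $k$ to satisfy Assumption 1.4.

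It remains to check Assumption 1.5. Let $\mathsf C$ be the joint distribution function of the uniform variables $\overline F_{X^{(j)}}(X^{(j)})$. The probability in that assumption equals $\mathsf C(uv)\prod_j(uv_j\wedge1)^\beta$. The derivative of $\mathsf C(uv)$ in $\log u$ is at most $d\min(1,u\max v)$. Since $R(\mathbf 1)>0$, we also have $\mathsf C(uv)\gtrsim\min(1,u\min v)$. The logarithm of the probability is thus Lipschitz in $\log u$, uniformly over the relevant $v$, as required.

On component $0$, put $r=\beta\log\{(d+1)kP/(nx_0)\}$. For large $n$, on $\{r>-1\}$, we have $x=\theta+r\mathbf 1$, and the joint measure of $(r,\theta)$ on this component is
$$\frac{p_n(q)}M\,\alpha e^{-\alpha r}dr\,\Pi(d\theta).$$
Let $\varepsilon_0=\min(1,\beta\log\max_jq_j)$, and define
$$h=e^{dr}\,1\{-\varepsilon_0<r<0\}\,\frac{d\Sigma}{d\Pi}(\theta),\qquad I_0=\int_{-\varepsilon_0}^0\alpha e^{(d-\alpha)r}\,dr,$$
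with $h=0$ on the other components. The function $h_n=\mathbb E[h\mid X]$ is centered and bounded uniformly in $n$. Perturbing in this direction leaves all proper margins of $X$ unchanged. The numerator and denominator in (3) are the same for $h_n$ as for $h$.

*Step 3: the derivative of the target.* For $-1<r<0$, the inequality $x>0$ means $\theta=\mathbf 1$. Hence
$$\mathbb E[h;\,x>0]=p_n(q)\,2^{-d}I_0/M.$$

The reference event $\{\psi_n(X)>\mathbf 1\}$ is $\{x_j>-\beta\log q_j\ \forall j\}$. Let $j_0$ maximize $q_j$. When $r>-\varepsilon_0$, both values $\theta_{j_0}=0$ and $\theta_{j_0}=1$ satisfy the constraint in that coordinate. A term of $\Sigma$ therefore contributes only if $j_0\in J$, which holds for a proportion $\kappa/d$ of the terms. Each term gives an upper orthant a mass between $0$ and $2^{\kappa-d}$. Since $p_n(\mathbf 1)\ge p_n(q)$,
$$\mathbb E[hf_n]\ge2^{-d}\bigl(1-\kappa2^\kappa/d\bigr)I_0/M.$$

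*Step 4: the information.* By Jensen's inequality, revealing $C$, $r$ and the component can only increase the second moment of the score. Put $s_j=r-c_j$. Given $r$, the vector $s$ has density at most $c_n(q)e^{-dr}e^{\sum_js_j}$. Given $(r,s)$, the data show $\theta_j$ if $\theta_j\le-s_j$, and otherwise show only that coordinate $j$ is censored. Let $\Pi_s$ and $\Sigma_s$ be the images of $\Pi$ and $\Sigma$ under this coarsening. Then
$$\mathbb E\{\mathbb E[h\mid Z,\delta]^2\}\le\frac{p_n(q)c_n(q)}M\,I_0\,Q,\qquad Q=\int_{\mathbb R^d}\int\Bigl(\frac{d\Sigma_s}{d\Pi_s}\Bigr)^2d\Pi_s\;e^{\sum_js_j}\,ds.$$

A coordinate with $s_j<0$ is determined by the data, since $1$ is the only positive value of $\theta_j$. Put $U=\{j:s_j>0\}$ and $i=|U|$. If $\kappa=0$, the inner integral equals $1\{U=\varnothing\}$, and so $Q=1$.

Let $\kappa\ge1$. If some $s_j>L$, then $\Sigma_s=0$, because the proper margins of $\Sigma$ vanish. Otherwise, the coarsening maps $\varsigma$ to zero in each coordinate of $U$. Only the sets $J\supseteq U$ remain, so we may assume $i\le\kappa$. The atoms of $\Sigma_s$ are of two kinds.

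In the first kind, all coordinates in $U$ are censored and $\theta_{U^c}\in\{0,1\}^{U^c}$. The $\Sigma_s$-mass of such an atom is
$$2^{i-d}\binom d\kappa^{-1}\sum_{J\supseteq U,\ |J|=\kappa}\ \prod_{j\notin J}(2\theta_j-1).$$
The first two parts of $\Pi$ give it $\Pi_s$-mass at least $2^{i-d}e^{\alpha'(\bar s-\ell)_+}$, where $\bar s=\max(0,\max_js_j)$. The products of signs are orthonormal under the uniform law on $\{0,1\}^{U^c}$. These atoms therefore contribute at most
$$\binom{d-i}{\kappa-i}\binom d\kappa^{-2}e^{-\alpha'(\bar s-\ell)_+}$$
to the inner integral.

In the second kind, some coordinate equals $-L$. Each such atom has $\Pi_s$-mass at least $4^{-d}e^{\alpha L}$. The total variation of $\Sigma$ is at most $2^\kappa$, so together these atoms contribute at most $4^{d+\kappa}e^{-\alpha L}$.

For a given $U$, the set $\{\bar s\le t\}$ has weight $(e^t-1)^i$ under $e^{\sum_js_j}ds$. Moreover,
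$$\sum_{i\le\kappa}\binom di\binom{d-i}{\kappa-i}(e^t-1)^i=\binom d\kappa e^{\kappa t}.$$
Consequently,
$$Q\le\binom d\kappa^{-1}\Bigl\{1+\int_0^\infty\kappa e^{\kappa t-\alpha'(t-\ell)_+}dt\Bigr\}+2^d4^{d+\kappa}e^{(\kappa-\alpha)L}.$$
The expression in braces equals $d^{\kappa\beta}\alpha'/(\alpha'-\kappa)$. Since $\kappa<\alpha$, we can choose $L$, depending only on $d$ and $\beta$, so that
$$Q\le\frac{2\alpha'}{\alpha'-\kappa}\binom d\kappa^{-1}d^{\kappa\beta}=O(d^{-\gamma}).\tag{S9}$$

*Conclusion.* For $d>\kappa2^\kappa$, Steps 3 and 4 give
$$\liminf_nr_n^2B_n(q)\ge\frac{4^{-d}(1-\kappa2^\kappa/d)^2I_0}{MQ\,H(q)}.$$
Since $e^{-d\varepsilon_0}\le\max\{e^{-d},G^\circ(q)\}$, we have $d\beta I_0\ge(1-e^{-d})\{1-G^\circ(q)\}$. By (2), we also have $d\beta H(q)\sigma^2(q)\le\{1+G^\circ(q)^{1/2}\}^2$. Part (ii) follows with
$$K_d^-=\frac{(1-e^{-d})(1-\kappa2^\kappa/d)^2}{MQ\,d^\gamma}.$$
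This is bounded away from zero, by (S9) and the bound on $M$. When $\kappa=0$, we have $Q=1$ and $M\to1$, so $K_d^-\to1$. ∎

To justify Remark 3, multiply the law of $X$ by $1+th_n/r_n$, and denote the resulting target by $\vartheta_{n,t}(q)$. The functions $h_n$ are uniformly bounded. Hence, uniformly in $|t|\le t_0$, we have $r_n\partial_t\vartheta_{n,t}(q)=\mathbb E[h_nf_n]+o(1)$, and the Fisher information of the sample is $1+o(1)$ times its value at zero. The van Trees inequality (Gill and Levit, 1995), combined with Steps 3 and 4, gives for any estimators $S_n$
$$\lim_{t_0\to\infty}\liminf_n\sup_{|t|\le t_0}r_n^2\,\mathbb E_t\{S_n-\vartheta_{n,t}(q)\}^2\ge K_d^-\varrho(q)^{-1}d^\gamma4^{-d}\sigma^2(q).\tag{S10}$$

### S1.5 Proof of Theorem 3

*Plan.* The margins are estimated faster than $r_n$ by a power of $n/k$. A first-moment bound therefore removes the plug-in error, and Lindeberg's theorem applies to what remains.

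*Step 1: marginal estimates.* Consider a Kaplan–Meier estimator $\widehat S$ of a survival function $S$ under independent censoring, with both laws continuous. Let $\pi(t)$ be the probability of being at risk at $t$, and let $Y(t)$ be the number at risk. If $n\pi(t_n)\to\infty$, then
$$\sup_{t\le t_n}|\widehat S(t)/S(t)-1|=O_{\mathbb P}\bigl(\{n\pi(t_n)\}^{-1/2}\bigr).$$
Indeed, up to the largest observation, $\widehat S/S-1$ is a martingale with predictable variation $\int(\widehat S_-/S)^2Y^{-1}d(-\log S)$. On that range, $\widehat S/S$ and $n\pi/Y$ are uniformly $O_{\mathbb P}(1)$ (Gill, 1983, Section 2). The variation at $t_n$ is thus $O_{\mathbb P}(1/\{n\pi(t_n)\})$, and Lenglart's inequality gives the claim.

Apply this to $X^{(j)}$ and $C^{(j)}$ up to the level $z_j=2$. Put $\eta_n=\log(n/k)\max_j(kg_j)^{-1/2}$, and mark estimated quantities by hats. By monotonicity and Assumption 2, with probability tending to one,
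$$|\log\widehat g_j-\log g_j|\le\eta_n,\qquad|\widehat z_j\wedge1-z_j\wedge1|\le\eta_n,\tag{S11}$$
simultaneously for all coordinates and all observations. Moreover, $r_n\eta_n=(k/n)^{(d-1)\beta/2+o(1)}$.

*Step 2: the plug-in error.* The functions $\phi_A$ depend on $z$ only through $z\wedge\mathbf 1$. Call an observation *critical for $A$* if either of the following holds:

- some entry of $z_A$ lies within $2\eta_n$ of $0$ or $-\varepsilon$;
- some censored entry of $z_A$ lies within $2\eta_n$ of another entry of $z_A$.

Work on the event (S11), and consider an observation that is not critical. Estimation does not change the signs of the entries of $z_A$. Nor does it change the indicators of $\{-\varepsilon\le z_{(m)}\le0\}$ and of its intersection with $\mathcal B$, which occur for $A=[d]$. The exponential factors change by a factor $1+O(\eta_n)$. The remaining factors are bounded and Lipschitz in $z$ and in the $\log g_j$. Using (S3) for the critical observations, we obtain
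$$|\widehat\Phi_q-\Phi_q|\lesssim1\{\max x>-1\}\sum_A\bigl(\eta_n+1\{\text{critical for }A\}\bigr)\prod_{j\in A}\frac{e^{c_j\wedge0}}{g_j}.$$

Now $\mathbb Ee^{c_j\wedge0}/g_j=1+|\log g_j|\lesssim\log(n/k)$. For every interval $I$, we also have $\mathbb E[e^{c_j\wedge0};\,c_j\in I]/g_j\le|I|$. Applied conditionally on all the other variables, this bound handles a critical censored entry. A critical uncensored entry near $0$ or $-\varepsilon$ is handled by (S2). The right-hand side above therefore has expectation
$$O\{\eta_n(k/n)\log^d(n/k)\}=o\{p_n(q)/r_n\}.$$
By Markov's inequality, $\check p_n(q)$ differs from the sample mean of $\Phi_q$ by $o_{\mathbb P}\{p_n(q)/r_n\}$.

*Step 3: the limit.* Lemma S2 and (S7) now give
$$r_n\Bigl\{\frac{\check p_n(q)}{p_n(q)}-1\Bigr\}=\frac{r_n}{np_n(q)c_n(q)}\sum_{i=1}^n\bigl(\phi_{[d],i}-\mathbb E\phi_{[d]}\bigr)+o_{\mathbb P}(1).$$
The normalized summands are independent, centered and uniformly $O(1/r_n)$. By (S6), their total variance is bounded. Subtract the same expansion at $\mathbf 1$ and apply the delta method. By (S7) and (S8), the variance of the resulting sum has upper limit at most $K_d^+\varrho(q)^2d^\gamma4^{-d}\sigma^2(q)$. Lindeberg's theorem applies along every subsequence on which this variance converges. Finally, Assumption 1.2 allows $\vartheta_n(q)$ to be replaced by $\log F^\circ(q)$. ∎
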